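\documentclass[12pt]{article}

\usepackage[inner=32mm,outer=31mm,tmargin=30mm,bmargin=40mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dint}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}

\begin{document}

\title{Optimal Monte Carlo recovery of doubly-intractable distributions
for arbitrary priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
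\maketitle

\begin{abstract}
An unknown normalizing function in the likelihood of $n$ independent
observations is commonly replaced by an average over $N$ Monte Carlo samples.
General stability estimates justify this for $N\gg n^2$. We prove that, for
data drawn from the Bayesian model, the threshold for accuracy in total
variation is $n^2\eps_n^2$, where $\eps_n$ is the radius of the posterior.
The upper bound is non-asymptotic and holds for every prior in every dimension.
It requires only bounded importance weights and a slight tempering of the
likelihood. If the weights are also bounded below, then a lower bound of the
same form holds for each model, each prior and all adaptive algorithms.
The tempering cannot be omitted: we give a model in which the tempered method
succeeds with $N=O(n)$, while the usual plug-in posterior is inconsistent for
$N\le n^2/(40\log n)$. The main tool is a stability theorem that also covers
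dependent observations.
\end{abstract}

{\bf Classification. Primary: 65C05; Secondary: 62C10, 62F15, 65Y20.}

\section{Introduction}

Let $\mu$ be a prior distribution on a Polish space $\Theta$, let $\nu$ be a
probability measure on a measurable space $G$, and let
$q\colon G\times\Theta\to(0,\infty)$ be bounded and measurable. Put
\[
 z(\theta):=\int_G q(x,\theta)\,\nu(\dint x),\qquad
 p_\theta:=\frac{q(\cdot,\theta)}{z(\theta)},\qquad
 P_\theta(\dint x):=p_\theta(x)\,\nu(\dint x).
\]
Independent observations $X_1,\dots,X_n$ from this model lead to the
doubly-intractable posterior
\begin{equation}\label{eq:post}
 \pi_Z(\dint\theta)\ \propto\
 \frac{\prod_{i=1}^n q(X_i,\theta)}{Z(\theta)}\,\mu(\dint\theta),
 \qquad Z:=z^n .
\end{equation}
We suppose that $z$ cannot be evaluated, but that samples from $\nu$ are
available. The standard remedy is to draw $Y_1,\dots,Y_N$ from $\nu$ once and
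to use
\begin{equation}\label{eq:zhat}
 \wh z_N(\theta):=\frac1N\sum_{j=1}^N q(Y_j,\theta)
\end{equation}
for all $\theta$. We ask how large $N$ has to be, for this or any other method,
in order to recover $\pi_Z$.

\begin{example}
If $q(x,\theta)=\exp(-h(x,\theta))$, then $P_\theta$ is a Gibbs distribution or
energy-based model, and $z$ is its partition function. The parameter may be an
inverse temperature, a vector of couplings, or the function $h$ itself.
In astronomical population studies, $\nu$ is the distribution of those simulated
sources that pass a detection pipeline, $q$ reweights them to the population
$\theta$, and $z$ accounts for the selection effect. There $\nu$ is known only
through expensive simulations.
\end{example}

Habeck, Rudolf and Sprungk \cite{HRS} bound the total variation distance of
$\pi_Z$ and $\pi_{\wt Z}$ by the relative error of $\wt Z$. Since $z$ is raised
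to the power $n$, this gives an error of order $n/\sqrt N$ for $N\geq n^2$.
On the other hand, an error that is constant in $\theta$ cancels, so one expects
that only the fluctuation of $\wt Z/Z$ over the bulk of the posterior matters.
The obstacle is the rest of $\Theta$. For $N\ll n^2$ the ratio $Z/\wt Z$ can be
exponentially large, and it may move all of the mass to a region that $\pi_Z$
neglects. We show that this does happen, that a slight tempering prevents it for
every prior, and that the resulting method is essentially optimal.

Throughout, the data come from the Bayesian model, that is, $\theta_*\sim\mu$
and the $X_i$ are iid from $P_{\theta_*}$ given $\theta_*$. Let $\theta_m$ be a
draw from the exact posterior given $m$ observations. With $K$ denoting the
Kullback--Leibler divergence, we measure the spread of that posterior by
\begin{equation}\label{eq:omega}
 \omega_\nu(m,t):=\E\min\Big\{1,\ t\sqrt{K(P_{\theta_*},P_{\theta_m})}\Big\},
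 \qquad t>0 .
\end{equation}
Our results on Monte Carlo recovery are the following.
\begin{enumerate}
\item Suppose that $p_\theta\le\kappa$. Essentially, let $\wt\pi_N$ be obtained by
inserting \eqref{eq:zhat} and raising the likelihood to the power
$1-128\kappa n/N$. Once $N/n$ exceeds a constant depending on $\kappa$,
Theorem~\ref{thm:upper} gives
\[
 \E\Vert\pi_Z-\wt\pi_N\Vert_\tv
 \le 200\,\omega_\nu\Big(\frac n2,\ 8n\sqrt{\frac\kappa N}\Big)
 +4e^{-N/(16\kappa)} .
\]
No smoothness, identifiability, entropy or prior mass condition is needed.

\item Suppose that $1\le q\le\kappa$. Let $e(n,N)$ be the smallest error, in the
worst case over $\nu$, of algorithms that use $N$ adaptively chosen samples.
For \emph{every} $q$ and \emph{every} $\mu$, Corollary~\ref{cor:minimax} gives
\[
 c\sup_\nu\omega_\nu\Big(Ln,\frac n{\sqrt N}\Big)-\frac{Cn}N
 \ \le\ e(n,N)\ \le\
 C\sup_\nu\omega_\nu\Big(\frac n2,\frac n{\sqrt N}\Big)+\frac{Cn}N,
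\]
where $c,C,L$ depend only on $\kappa$.

\item Without tempering the first result is false. In Theorem~\ref{thm:plain}
we give a countable model in which $\wt\pi_N$ needs $O(n)$ samples, while the
usual plug-in posterior needs at least order $n^2/\log n$.
\end{enumerate}
Thus, if the posterior contracts at the exact rate $\eps_n$, the critical number
of samples is $n^2\eps_n^2$, see Corollary~\ref{cor:threshold}. For Gibbs
distributions with $k\le n$ parameters, bounded weights and an arbitrary prior,
order $kn/\eps^2$ samples suffice for error $\eps$, and this cannot be improved.

Let us relate this to earlier work. Stability with respect to random likelihoods
is studied in \cite{HRS,LST}. Those bounds involve the size of the perturbation
and are valid for fixed data. Averaging over the data is what allows us to go
below $n^2$. A cost analysis for adaptive Markov chains with approximated $Z$ is
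given in \cite{HR}. For a related generalized Bayes problem, \cite{LLN} lowers a
sufficient simulation size from $n^2$ to $n^{3/2}$ by debiasing. The
approximation \eqref{eq:zhat} goes back at least to \cite{GT}. For regular models
of fixed dimension, the regime $N\asymp n$ is understood through asymptotic
normality, see \cite{RC} for point estimators and \cite{SSMM} for a
noise-contrastive posterior.

The closest work comes from gravitational-wave astronomy, where it has been
debated whether $N$ must grow linearly or quadratically in $n$. Farr \cite{Farr}
and Essick and Farr \cite{EF} observed that only differences of log-likelihood
errors matter, and they argued for linear growth. Talbot and Golomb \cite{TG}
recommend a variance threshold that amounts to quadratic growth. Heinzel and
Vitale \cite{HV} derive an error statistic by a leading-order expansion, which is
a second-moment relative of \eqref{eq:omega}, and they observe that flexible
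models tend to need the stricter rule. For the normalizing function, and under
our boundedness assumptions, the results above determine the growth rate. To our
knowledge, neither an upper nor a lower bound of this type was known for general
priors. Our model of computation is that of \cite{Kol,HK}, where the target is
the partition function rather than the posterior. That tempering removes entropy
conditions from \emph{contraction} theorems is known from \cite{Zhang,BPY}. We
use it with an exponent tending to one, in order to approximate the
\emph{untempered} posterior in total variation.

Section~\ref{sec:stab} contains the stability theorem and a converse estimate.
In Section~\ref{sec:MC} we prove the three results above and work out examples.

\section{Stability results}\label{sec:stab}

As in \cite{HRS} we use
$\Vert\pi-\pi'\Vert_\tv:=\sup_{|f|\le1}|\pi(f)-\pi'(f)|\in[0,2]$, where
$\pi(f):=\int f\,\dint\pi$, and we write $\Vert\cdot\Vert_{\pi,p}$ for the
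$L^p(\pi)$-norm. All functions are assumed to be jointly measurable, and
$s^\pm:=\max\{\pm s,0\}$. For a probability measure $\pi$ and a positive
$\pi$-integrable function $V$, let $\pi^V:=V\pi/\pi(V)$. In this notation
\cite[Theorem~2.1]{HRS} states that
\begin{equation}\label{eq:HRS}
 \Vert\pi-\pi^V\Vert_\tv\le2\Vert V-1\Vert_{\pi,1}.
\end{equation}

For equivalent probability measures $P,Q$ with $R=\dint Q/\dint P$ let
\[
 K(P,Q):=-P(\log R),\qquad B(P,Q):=-\log P(\sqrt R)
\]
be the Kullback--Leibler and the (symmetric) Bhattacharyya divergence. If $S$ is
equivalent to both, then Jensen's inequality with respect to $S$ gives
\begin{equation}\label{eq:triangle}
 2B(P,Q)\le K(S,P)+K(S,Q),\qquad\text{in particular}\quad 2B(P,Q)\le K(P,Q).
\end{equation}
From $(\log R)^+\le(R-1)^+$ and Pinsker's inequality we obtain, with $K=K(P,Q)$,
\begin{equation}\label{eq:neg}
 P\big((\log R)^-\big)=K+P\big((\log R)^+\big)\le K+\min\{1,\sqrt{K/2}\}.
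\end{equation}

\subsection{Total variation distance}

In this subsection the observation need not have independent components. Let
$\theta_*\sim\mu$. Given $\theta_*=\theta$, let $X=(X^{(1)},X^{(2)})$ have the
strictly positive density
\[
 \rho(x\mid\theta)=\exp(-\Phi(x,\theta))/Z(\theta)
\]
with respect to a product of two $\sigma$-finite measures, with finite marginal
densities $\rho_1,\rho_2$. Let $\pi_Z$ be the posterior given $X$, and let
$\pi^{(i)}$ be the posterior given only $X^{(i)}$. Denote by $P^{(i)}_\theta$ the
conditional distribution of $X$ given $X^{(i)}$ under the parameter $\theta$, and
set
\begin{gather*}
 \Lambda_i(\theta):=\frac{\rho(X\mid\theta)}{\rho_i(X^{(i)}\mid\theta)},\\
 K_i(\theta,\theta'):=K\big(P^{(i)}_\theta,P^{(i)}_{\theta'}\big),\qquad
 B_i(\theta,\theta'):=B\big(P^{(i)}_\theta,P^{(i)}_{\theta'}\big).
\end{gather*}
Note that $K_i$ and $B_i$ depend on the data only through $X^{(i)}$. For
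$\gamma>0$ and a positive function $\wt Z$ we define the regularized posterior
\[
 \pi_{\wt Z,\gamma}(\dint\theta)\ \propto\
 \frac{\exp(-\Phi(X,\theta))}{\wt Z(\theta)}\,
 \big(\Lambda_1(\theta)\Lambda_2(\theta)\big)^{-\gamma}\mu(\dint\theta).
\]
If the two parts of $X$ are independent given $\theta$, then
$\Lambda_1\Lambda_2$ is the likelihood, and the additional factor is a tempering.

\begin{theorem}\label{thm:stab}
Let $\gamma\in(0,1/4]$ and $\eta\ge0$. Let $\wt Z$ be a positive random function
that is independent of $(\theta_*,X)$, and put
\[
 V(\theta,\theta'):=\frac{Z(\theta)}{\wt Z(\theta)}\cdot
 \frac{\wt Z(\theta')}{Z(\theta')} .
\]
Suppose that, for all $\theta,\theta'\in\Theta$ and all values of $X$,
\begin{equation}\label{eq:incr}
 \E|V(\theta,\theta')-1|
 \le\Big(e^{2\gamma(B_1+B_2)(\theta,\theta')}-1\Big)^{1/2}+\eta .
\end{equation}
Then $\pi_{\wt Z,\gamma}$ is almost surely well defined, and
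\[
 \E\Vert\pi_Z-\pi_{\wt Z,\gamma}\Vert_\tv
 \le100\sum_{i=1}^2\E\int_\Theta
 \min\Big\{1,\sqrt{\gamma K_i(\theta_*,\theta)}\Big\}\,\pi^{(i)}(\dint\theta)
 +2\eta .
\]
\end{theorem}

\begin{proof}
We abbreviate $K_i=K_i(\theta_*,\cdot)$, $B_i=B_i(\theta_*,\cdot)$,
$b=2\gamma(B_1+B_2)$ and $R_i=\Lambda_i/\Lambda_i(\theta_*)$. Let
\[
 v_i:=\pi^{(i)}\big(\min\{1,\sqrt{\gamma K_i}\}\big),\qquad u:=\E v_1+\E v_2 .
\]
The function $\phi(s):=\min\{1,s^+\}$ is non-decreasing and subadditive on
$\mathbb R$. The proof rests on the two random numbers
\[
 M_0:=\pi_Z\big((R_1R_2)^{-\gamma}\big)
 \ \le\ M_1:=\pi_Z\big((R_1R_2)^{-\gamma}e^{b}\big).
\]

\emph{Step 1: We show that $M_1<\infty$ almost surely and that}
\begin{equation}\label{eq:step1}
 \E\,\phi(\log M_1)\le8u .
\end{equation}
Put $S_i:=\pi^{(i)}(R_i^{1/2}e^{B_i})$ and $T_i:=\pi^{(i)}(R_i)$. Bayes' formula
gives $\pi_Z=R_i\pi^{(i)}/T_i$. Since $4\gamma\le1$, H\"older's inequality yields
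\begin{equation}\label{eq:hoelder}
 M_1=\pi_Z\Big(\prod_{i=1}^2\big(R_i^{-1/2}e^{B_i}\big)^{2\gamma}\Big)
 \le\prod_{i=1}^2\Big[\pi_Z\big(R_i^{-1/2}e^{B_i}\big)\Big]^{2\gamma}
 =\prod_{i=1}^2\Big(\frac{S_i}{T_i}\Big)^{2\gamma}.
\end{equation}
Let $\E_i$ be the conditional expectation given $(\theta_*,X^{(i)})$. Under this
conditioning, $\pi^{(i)}$, $K_i$ and $B_i$ are fixed, $X$ has distribution
$P^{(i)}_{\theta_*}$, and $R_i(\theta)$ is the likelihood ratio of
$P^{(i)}_\theta$ with respect to $P^{(i)}_{\theta_*}$.

For fixed $\theta$, the variable $w=R_i^{1/2}e^{B_i}$ therefore satisfies
$\E_iw=1$ and $\E_iw^2=e^{2B_i}\le e^{K_i}$. Hence $\E_iS_i=1$, so that
$M_1<\infty$ almost surely. Moreover,
\[
 \E_i(w-1)^+=\tfrac12\E_i|w-1|
 \le\min\big\{1,\tfrac12(e^{K_i}-1)^{1/2}\big\}\le\min\{1,\sqrt{K_i}\}.
\]
As $2\gamma\le\sqrt\gamma$, it follows that
\begin{equation}\label{eq:S}
 \E_i\,\phi(2\gamma\log S_i)\le2\gamma\,\E_i(S_i-1)^+\le v_i .
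\end{equation}
Next we claim that
\begin{equation}\label{eq:T}
 \E_i\,\phi(-2\gamma\log T_i)\le7v_i .
\end{equation}
This is trivial for $v_i\ge1/2$. Otherwise the set $A:=\{\gamma K_i\le1\}$
satisfies $\pi^{(i)}(A)\ge1-v_i\ge1/2$. We restrict the integral $T_i$ to $A$ and
apply Jensen's inequality, which gives
\[
 -\log T_i\le-\log\pi^{(i)}(A)
 +\frac{\int_A(\log R_i)^-\,\dint\pi^{(i)}}{\pi^{(i)}(A)}
 \le2v_i+2\int_A(\log R_i)^-\,\dint\pi^{(i)} .
\]
On $A$ we have
$\gamma\,\E_i(\log R_i)^-\le\gamma K_i+\gamma\sqrt{K_i/2}\le\frac32\sqrt{\gamma K_i}$
by \eqref{eq:neg}. Thus the left-hand side of \eqref{eq:T} is at most
$4\gamma v_i+6v_i\le7v_i$. Now \eqref{eq:step1} follows from \eqref{eq:hoelder},
\eqref{eq:S} and \eqref{eq:T}.

\emph{Step 2: The effect of the regularization.}
Since $0<M_0<\infty$, the measure $\pi_{Z,\gamma}$ is well defined. Its density
$g$ with respect to $\pi_Z$ is determined by $X$, and $g(\theta_*)=1/M_0$. Given
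$X$, the parameter $\theta_*$ has distribution $\pi_Z$. Consequently,
\[
 \tfrac12\,\E\Vert\pi_Z-\pi_{Z,\gamma}\Vert_\tv
 =\E(1-1/M_0)^+=\E(1/M_0-1)^+ .
\]
We have $(1-1/M_0)^+\le\phi(\log M_1)$, so all three expressions are at most
$8u$. Using also $\phi(-\log M_0)\le(1/M_0-1)^+$, we obtain
\begin{equation}\label{eq:step2}
 \E\Vert\pi_Z-\pi_{Z,\gamma}\Vert_\tv\le16u,\qquad
 \E\,\phi\big(\log(M_1/M_0)\big)\le16u .
\end{equation}

\emph{Step 3: The spread of $\pi_{Z,\gamma}$.}
Given $(\theta_*,X)$, draw $\theta\sim\pi_Z$ and $\vartheta\sim\pi^{(i)}$
independently. Then $(X^{(i)},\vartheta,\theta)$ and
$(X^{(i)},\vartheta,\theta_*)$ both have the distribution of
$(X^{(i)},\theta_*,\vartheta)$. By \eqref{eq:triangle},
\[
 2B_i(\theta_*,\theta)\le K_i(\vartheta,\theta_*)+K_i(\vartheta,\theta),
\]
and hence $\E\,\pi_Z(\min\{1,\sqrt{2\gamma B_i}\})\le2\,\E v_i$. Summing over $i$
and using \eqref{eq:step2} leads to
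\begin{equation}\label{eq:step3}
 \E\,\pi_{Z,\gamma}\big(\min\{1,\sqrt b\}\big)
 \le2u+\tfrac12\,\E\Vert\pi_Z-\pi_{Z,\gamma}\Vert_\tv\le10u .
\end{equation}

\emph{Step 4: The effect of $\wt Z$.}
The number $y=e^b-1$ satisfies $\sqrt y\le\min\{1,\sqrt b\}+y$. This is clear for
$y\ge1$, and for $y<1$ it follows from $y\le b+y^2$ and $b<1$. Note that
$\pi_{Z,\gamma}(e^b)=M_1/M_0$. Thus \eqref{eq:incr} and the independence of
$\wt Z$ give
\[
 \E\Big[\Vert V(\cdot,\theta_*)-1\Vert_{\pi_{Z,\gamma},1}\ \Big|\ \theta_*,X\Big]
 \le\pi_{Z,\gamma}\big(\min\{1,\sqrt b\}\big)+\frac{M_1}{M_0}-1+\eta .
\]
The right-hand side is finite, so
$\pi_{\wt Z,\gamma}\propto V(\cdot,\theta_*)\,\pi_{Z,\gamma}$ is almost surely
well defined. We now use \eqref{eq:HRS}, the trivial bound $2$ for the total
variation distance, and $\min\{1,e^s-1\}\le2\phi(s)$ for $s\ge0$. Together with
\eqref{eq:step2} and \eqref{eq:step3} this shows
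\[
 \E\Vert\pi_{Z,\gamma}-\pi_{\wt Z,\gamma}\Vert_\tv
 \le2\,(10u+32u+\eta).
\]
Adding the first estimate in \eqref{eq:step2} completes the proof.
\end{proof}

Condition \eqref{eq:incr} restricts only the increments of $\log(\wt Z/Z)$, and
it allows them to be large between parameters that the data distinguish well.
The following example has dependent data.

\begin{example}[Ising model with an unknown field]
Consider a bipartite graph with vertex set $W$ and maximal degree $\Delta$. For
a fixed $\beta\in\mathbb R$ let
\[
 -\Phi(x,\theta)=\beta\sum_{v\sim w}x_vx_w+\sum_{v\in W}\theta_vx_v,
 \qquad x\in\{-1,1\}^W,
\]
and take any prior on $\Theta=[-1,1]^W$. Let $X^{(1)},X^{(2)}$ be the spins on
the two sides of the graph. Then $\Lambda_1\Lambda_2$ is the pseudo-likelihood of
Besag \cite{Besag}, which is explicit. Given one side, the spins on the other
side are independent with bounded log-odds. Hence
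$K_i\le|\theta-\theta'|^2/2$ and $B_1+B_2\ge c|\theta-\theta'|^2$ in the
Euclidean norm, with $c=c(\beta,\Delta)>0$.

Suppose that $\log(\wt Z/Z)$ is $\delta$-Lipschitz with $\delta^2\le c/8$. Since
$(e^s-1)^2\le2(\cosh 2s-1)\le e^{4s^2}-1$ for $s\geq0$, condition \eqref{eq:incr}
holds with $\gamma=2\delta^2/c$ and $\eta=0$. Thus, at every temperature,
\[
 \E\Vert\pi_Z-\pi_{\wt Z,\gamma}\Vert_\tv\le100\sum_{i=1}^2\E\int_\Theta
 \min\big\{1,\,c^{-1/2}\delta\,|\theta-\theta_*|\big\}\,\pi^{(i)}(\dint\theta).
\]
\end{example}

\subsection{A converse estimate}

For lower bounds we need to know that increments over the bulk of the posterior
always cause an error.

\begin{lemma}\label{lem:converse}
For every probability measure $\pi$ and every positive $\pi$-integrable $V$,
\[
 \int_\Theta\int_\Theta\min\Big\{1,\Big|\log\frac{V(\theta)}{V(\theta')}\Big|\Big\}
 \,\pi(\dint\theta)\,\pi(\dint\theta')\le4\,\Vert\pi-\pi^V\Vert_\tv .
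\]
\end{lemma}

\begin{proof}
We may assume $\pi(V)=1$, so that $\Vert\pi-\pi^V\Vert_\tv=\pi(|V-1|)$. The
left-hand side is at most $2\pi(\min\{1,|\log V|\})$, and
$\min\{1,|s|\}\le2|e^s-1|$ for all $s\in\mathbb R$.
\end{proof}

\section{Monte Carlo recovery}\label{sec:MC}

We return to the posterior \eqref{eq:post}. To simplify the notation, $n$ is even
throughout. For odd $n$ the same proofs apply, with $\omega_\nu(n/2,t)$ replaced
by $\omega_\nu(\lfloor n/2\rfloor,2t)+\omega_\nu(\lceil n/2\rceil,2t)$. We use
the pseudometric
\[
 d(\theta,\theta'):=\Vert p_\theta-p_{\theta'}\Vert_{\nu,2}
\]
and the fact that $\min\{1,as\}\le a\min\{1,s\}$ for $a\ge1$ and $s\ge0$.

\subsection{Simple Monte Carlo recovery with tempering}

\begin{assumption}\label{ass:upper}
There is a $\kappa\ge1$ such that $0<q\le\kappa$ and $z\ge1$.
\end{assumption}

The model does not change if $q(\cdot,\theta)$ is multiplied by a constant. Up to
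this normalization, the assumption says that the importance weights $p_\theta$
are bounded by $\kappa$. It implies
\begin{equation}\label{eq:dB}
 d(\theta,\theta')^2\le4\kappa\,\nu\big((\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\big)
 \le8\kappa\,B(P_\theta,P_{\theta'}).
\end{equation}
Let $Y_1,\dots,Y_N$ be iid from $\nu$ and independent of $\theta_*$ and the data.
With $\wt z_N:=\max\{\wh z_N,1/2\}$ define
\begin{equation}\label{eq:method}
 \wt\pi_N(\dint\theta)\ \propto\
 \bigg(\prod_{i=1}^n\frac{q(X_i,\theta)}{\wt z_N(\theta)}\bigg)^{1-\gamma}
 \mu(\dint\theta),\qquad \gamma:=\frac{128\,\kappa n}{N}.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:upper} holds and that
$N\ge512\,\kappa(1+\log\kappa)\,n$. Then, for every prior $\mu$,
\[
 \E\Vert\pi_Z-\wt\pi_N\Vert_\tv
 \le 200\,\omega_\nu\Big(\frac n2,\ 8n\sqrt{\frac\kappa N}\Big)
 +4e^{-N/(16\kappa)} .
\]
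\end{theorem}

\begin{proof}
Let $X^{(1)},X^{(2)}$ be the two halves of the data. Then
\[
 \Lambda_1\Lambda_2(\theta)=\prod_{i=1}^np_\theta(X_i),\qquad
 K_i=\frac n2\,K(P_\theta,P_{\theta'}),\qquad
 B_1+B_2=n\,B(P_\theta,P_{\theta'}).
\]
We have $\gamma\le1/4$, and $\wt\pi_N=\pi_{\wt Z,\gamma}$ for
$\wt Z:=\wt z_N^{\,(1-\gamma)n}z^{\gamma n}$. Since $\gamma n/2=64\kappa n^2/N$,
the assertion follows from Theorem~\ref{thm:stab} once \eqref{eq:incr} is
verified with $\eta=2e^{-N/(16\kappa)}$.

Fix $\theta,\theta'$ and write $V=V(\theta,\theta')$ and $d=d(\theta,\theta')$.
Let $\wh\nu$ be the empirical measure of the $Y_j$, and let $\mathcal E$ be the
event that both $\wh\nu(p_\theta)\ge1/2$ and $\wh\nu(p_{\theta'})\ge1/2$. The
Chernoff bound for the $[0,1]$-valued variables $p_\theta(Y_j)/\kappa$ and
$p_{\theta'}(Y_j)/\kappa$ gives $\Prob(\mathcal E^c)\le2e^{-N/(8\kappa)}$. From
$\wt z_N\in[1/2,\kappa]$ and $z\in[1,\kappa]$ we get
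$|V-1|\le(2\kappa^2)^n\le e^{N/(16\kappa)}$. Hence
$\E[|V-1|\mathbf 1_{\mathcal E^c}]\le\eta$.

On $\mathcal E$ the truncation at $1/2$ is inactive at $\theta$ and $\theta'$, so
that
\[
 |\log V|=(1-\gamma)\,n\,\big|\log\wh\nu(p_\theta)-\log\wh\nu(p_{\theta'})\big|
 \le|S|,\qquad S:=2n\,\wh\nu(p_\theta-p_{\theta'}).
\]
The variable $2S$ is a sum of $N$ independent centered terms. Each has variance
$16n^2d^2/N^2$ and is bounded in absolute value by $4\kappa n/N\le1$. From
$e^s\le1+s+s^2$ for $|s|\le1$ we obtain $\E e^{\pm2S}\le e^{16n^2d^2/N}$.
Therefore
\[
 \E\big[(V-1)^2\mathbf 1_{\mathcal E}\big]\le\E\big(e^{S}-e^{-S}\big)^2
 \le2\big(e^{16n^2d^2/N}-1\big)\le e^{32n^2d^2/N}-1 .
\]
By \eqref{eq:dB} the last exponent is at most $2\gamma(B_1+B_2)$, and
\eqref{eq:incr} follows.
\end{proof}

\begin{remark}
Suppose that Assumption~\ref{ass:upper} holds only on a set
$\Theta_0\subset\Theta$ with $\mu(\Theta_0)=1-\delta$. Then one may use
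\eqref{eq:method} with the prior conditioned on $\Theta_0$. Conditioning changes
the exact posterior by $2\delta$ in expectation, and the event
$\theta_*\notin\Theta_0$ contributes at most $2\delta$. So the theorem holds with
$\omega_\nu$ taken for the conditioned prior and with an additional term
$4\delta$.
\end{remark}

\subsection{A lower bound for all algorithms}

\begin{assumption}\label{ass:two}
There is a $\kappa\ge1$ such that $1\le q\le\kappa$.
\end{assumption}

After normalization, this is the condition $\ell(\theta)\le q(x,\theta)\le
u(\theta)$ of \cite[Section~3]{HRS} with $u/\ell\le\kappa$. For every $\nu$ it
implies Assumption~\ref{ass:upper} and $1/\kappa\le p_\theta\le\kappa$. With
\eqref{eq:triangle} and \eqref{eq:dB} we get
\begin{equation}\label{eq:equiv}
 \frac{d(\theta,\theta')^2}{4\kappa}\le K(P_\theta,P_{\theta'})
 \le\nu\Big(\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\Big)
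 \le\kappa\,d(\theta,\theta')^2 .
\end{equation}

An \emph{algorithm $\mathcal A$ with $N$ samples} knows $\mu$, $q$ and the data,
but not $\nu$. Up to $N$ times it may request a fresh sample, either from $\nu$
or from $P_\theta$ for a parameter $\theta$ of its choice. The requests may be
randomized and may depend on everything seen before. The output is a probability
measure $\wh\pi$ on $\Theta$. Apart from measurability, the computation is not
restricted. We set
\[
 e(\mathcal A,\nu):=\E\Vert\pi_Z-\wh\pi\Vert_\tv,\qquad
 e(n,N):=\inf_{\mathcal A}\,\sup_\nu\,e(\mathcal A,\nu).
\]
An algorithm can be tailored to a single $\nu$, so a lower bound has to involve
perturbations of $\nu$. We use empirical measures with $O(N)$ atoms.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:two} holds and that $N\ge n$. Put
$L:=\lceil512\kappa^6\rceil$ and $M:=2\lceil2\kappa N\rceil+2n$. Let $\mu$ and
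$\nu$ be arbitrary, and let $\nu'$ be the empirical measure of $M$ independent
draws from $\nu$. Then every algorithm $\mathcal A$ with $N$ samples satisfies
\[
 \E\,e(\mathcal A,\nu')\ \ge\ c\,\omega_\nu\Big(Ln,\frac n{\sqrt N}\Big)-\frac{Cn}N,
\]
where $c,C>0$ depend only on $\kappa$.
\end{theorem}

The proof first bounds the error from below by the spread of the posterior in the
perturbed model. The next lemma transfers such a bound to the original model. It
uses prior mass ratios, as in \cite{GGV}, and a fractional posterior, as in
\cite{Zhang,BPY}.

\begin{lemma}\label{lem:compare}
Suppose that Assumption~\ref{ass:two} holds. Let $(Q_\theta)_{\theta\in\Theta}$
be distributions on some space, with strictly positive densities, such that
$K(Q_\theta,Q_{\theta'})\le\lambda\,d(\theta,\theta')^2$ for all
$\theta,\theta'$. Let $\vartheta$ be a draw from the posterior given one
observation from $Q_{\theta_*}$. Then, for $m\ge128\kappa\lambda$ and $t>0$,
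\[
 \E\min\{1,t\,d(\theta_*,\theta_m)\}
 \le2640\,\kappa\;\E\min\{1,t\,d(\theta_*,\vartheta)\}.
\]
\end{lemma}

\begin{proof}
Fix $r>0$, condition on $\theta_*$, and write $d=d(\theta_*,\cdot)$. Put
\[
 D:=\{d\le r\},\qquad a:=\mu(D),\qquad
 b:=\int_{D^c}e^{-4\lambda d^2}\dint\mu,\qquad\psi:=\min\{1,b/a\},
\]
with $\psi=1$ if $a=0$.

We first show that $\Prob(d(\theta_*,\vartheta)>r\mid\theta_*)\ge\psi/440$. We
may assume $b>0$. Let $R(\theta)$ be the ratio $\dint Q_\theta/\dint Q_{\theta_*}$
at the observation, and let $\bar\mu:=b^{-1}\mathbf 1_{D^c}e^{-4\lambda d^2}\mu$.
By Markov's inequality and \eqref{eq:neg}, each of the events
\[
 \int_DR\,\dint\mu\le4a,\qquad
 \bar\mu\big((\log R)^-\big)\le4\big(\lambda\bar\mu(d^2)+1\big)
\]
has probability at least $3/4$. On the second event, Jensen's inequality gives
$\int_{D^c}R\,\dint\mu=b\,\bar\mu(Re^{4\lambda d^2})\ge be^{-4}$. So, with
probability at least $1/2$, the posterior mass of $D^c$ is at least
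$b/(b+4e^4a)\ge\psi/220$. This proves the claim.

Now let $R(\theta):=\prod_{i=1}^mp_\theta(X_i)/p_{\theta_*}(X_i)$, and draw
$\wh\theta$ from the distribution proportional to $R^{1/4}\mu$. This distribution
depends only on $X_1,\dots,X_m$. We show that
$\Prob(d(\theta_*,\wh\theta)>3\kappa r\mid\theta_*)\le\psi$, where we may assume
$a>0$. Let $\theta'\in D$ and $d(\theta_*,\theta)>3\kappa r$. H\"older's
inequality, \eqref{eq:dB} and \eqref{eq:equiv} yield
\begin{align*}
 \E\big[R(\theta)^{1/4}R(\theta')^{-1/4}\big]
 &\le\big(\E R(\theta)^{1/2}\big)^{1/2}\big(\E R(\theta')^{-1}\big)^{1/4}
 \le\exp\Big(-\frac{m\,d(\theta_*,\theta)^2}{16\kappa}+\frac{m\kappa r^2}4\Big)\\
 &\le\exp\Big(-\frac{m\,d(\theta_*,\theta)^2}{32\kappa}\Big)
 \le e^{-4\lambda d(\theta_*,\theta)^2}.
\end{align*}
Since $(\int_DR^{1/4}\dint\mu)^{-1}\le a^{-2}\int_DR^{-1/4}\dint\mu$, integration
over $\theta$ and $\theta'$ bounds the probability in question by $b/a$.

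Combining both claims gives
$\Prob(d(\theta_*,\wh\theta)>3\kappa r)\le440\,\Prob(d(\theta_*,\vartheta)>r)$
for all $r>0$. Integration over $r\in(0,1/t)$ leads to
\[
 \E\min\{1,t\,d(\theta_*,\wh\theta)\}
 \le1320\,\kappa\;\E\min\{1,t\,d(\theta_*,\vartheta)\}.
\]
Finally, $(\theta_m,\wh\theta)$ and $(\theta_*,\wh\theta)$ have the same
distribution, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Removing adaptivity.}
Under any reference measure, a sample from $P_\theta$ is obtained by proposing $y$
from that measure and accepting with probability $q(y,\theta)/\kappa\ge1/\kappa$.
The number of acceptances among $N':=\lceil2\kappa N\rceil$ proposals dominates a
binomial variable with mean at least $2N$. By Chebyshev's inequality it is
smaller than $N$ with probability at most $2/N$. At the price of an additional
error $4/N$, we may thus assume that $\mathcal A$ only receives $N'$ iid samples
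from the reference measure.

\emph{Step 2: Two reference measures that the algorithm cannot distinguish.}
Let $U=(U_1,\dots,U_M)$ be iid from $\nu$ and independent of $\theta_*$, and let
$\nu'$ be its empirical measure. Put
\[
 \Sigma:=\sum_{l=1}^Mq(U_l,\theta_*)\ge M\ge2\kappa n .
\]
Given $(\theta_*,U)$, draw independent indices $J_1,\dots,J_n$ and
$I_1,\dots,I_{N'}$, where $J_i=l$ with probability $q(U_l,\theta_*)/\Sigma$ and
the $I_j$ are uniform. In the model with reference measure $\nu'$, the data are
$X_i=U_{J_i}$ and the Monte Carlo samples are $U_{I_j}$. The set $O$ of all
indices drawn has at most $M/2$ elements.

To decouple the remaining $U_l$ we use a latent gamma variable, a device familiar
from normalized random measures \cite{JLP}. Given everything so far, let $T$ have
the gamma distribution with shape $n$ and rate $\Sigma$. Given $\theta_*$, the
density of $(U,J,I,T)$ with respect to the product of $\nu^{\otimes M}$, counting
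measure and Lebesgue measure is
\[
 \frac{T^{n-1}}{M^{N'}(n-1)!}\ \prod_{i=1}^nq(U_{J_i},\theta_*)\
 \prod_{l=1}^Me^{-Tq(U_l,\theta_*)} .
\]
Let $\mathcal F$ be generated by $\theta_*$, $J$, $I$, $T$, $(U_l)_{l\in O}$ and
the internal randomness of $\mathcal A$. The formula shows that, given
$\mathcal F$, the variables $(U_l)_{l\notin O}$ are iid with distribution
$\nu_T\propto e^{-Tq(\cdot,\theta_*)}\nu$. On the event
$\mathcal E:=\{T\le1/\kappa\}$ we have $\nu_T\ge e^{-1}\nu$, and Markov's
inequality gives
\begin{equation}\label{eq:event}
 \Prob(\mathcal E\mid\theta_*,U,J,I)\ge1/2 .
\end{equation}
Replace $(U_l)_{l\notin O}$ by a conditionally independent copy given
$\mathcal F$, and call the resulting empirical measure $\nu''$. Let $\pi'$ and
$\pi''$ be the posteriors \eqref{eq:post} for the same data and the reference
measures $\nu'$ and $\nu''$. The output $\wh\pi$ is $\mathcal F$-measurable, so
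$(\wh\pi,\pi')$ and $(\wh\pi,\pi'')$ have the same distribution. Hence
\begin{equation}\label{eq:twopoint}
 2\,\E\,e(\mathcal A,\nu')\ge\E\Vert\pi'-\pi''\Vert_\tv .
\end{equation}

\emph{Step 3: The two posteriors differ.}
Given all previous variables, draw $\vartheta_1,\vartheta_2$ independently from
$\pi'$. Put
\[
 p'_\theta:=\frac{q(\cdot,\theta)}{\nu'(q(\cdot,\theta))}
 =\frac{p_\theta}{\nu'(p_\theta)}\in[1/\kappa,\kappa],\qquad
 f:=p'_{\vartheta_1}-p'_{\vartheta_2},\qquad\sigma^2:=\operatorname{Var}_\nu(f).
\]
The density of $\pi''$ with respect to $\pi'$ is proportional to
$\theta\mapsto\nu''(p'_\theta)^{-n}$. Lemma~\ref{lem:converse} therefore implies
\begin{equation}\label{eq:conv}
 4\,\E\Vert\pi'-\pi''\Vert_\tv\ge\E\min\Big\{1,\frac n\kappa\,|\nu''(f)|\Big\}.
\end{equation}
Condition on $\mathcal F$, $U$, $\vartheta_1$, $\vartheta_2$, and suppose that
$\mathcal E$ occurs. Then $M\nu''(f)$ is a constant plus a sum of at least $M/2$
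iid centered terms. They are bounded by $2\kappa$ and have variance at least
$\sigma^2/e$. The standard deviation $s$ of the sum thus satisfies
$s\ge\sigma\sqrt M/3$. If $\sigma\sqrt M\ge120\kappa$, then by the Berry--Esseen
theorem (with constant $1$) any interval of length $s$ has probability at most
\[
 (2\pi)^{-1/2}+4\kappa/s\le1/2 .
\]
In that case $|\nu''(f)|\ge\sigma/(6\sqrt M)$ with conditional probability at
least $1/2$. Put $t:=n/(6\kappa\sqrt M)$, and note that $t\sigma\le20n/M$ in the
remaining case. Since \eqref{eq:event} stays true when we also condition on
$\vartheta_1,\vartheta_2$, we arrive at
\begin{equation}\label{eq:anti}
 \E\min\Big\{1,\frac n\kappa\,|\nu''(f)|\Big\}
 \ge\frac14\,\E\min\{1,t\sigma\}-\frac{10n}M .
\end{equation}

\emph{Step 4: Return to the original model.}
Let $Q_\theta$ be the distribution of $(U,J)$ given $\theta_*=\theta$. Its
density is $\prod_{i=1}^n(p'_\theta(U_{J_i})/M)$, so $\pi'$ is the posterior
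given $(U,J)$. In particular, $(\vartheta_1,\vartheta_2)$ has the distribution of
$(\theta_*,\vartheta_1)$. Moreover, each $(U,\vartheta_j)$ has the distribution
of the independent pair $(U,\theta_*)$, which gives
$\E|\nu'(p_{\vartheta_j})-1|\le\kappa/\sqrt M$. The function
$p_\theta-p_{\theta'}$ has standard deviation $d(\theta,\theta')$ under $\nu$,
and $|p'_\theta-p_\theta|\le\kappa|\nu'(p_\theta)-1|$. Hence
\[
 \sigma\ge d(\vartheta_1,\vartheta_2)-\kappa\sum_{j=1}^2|\nu'(p_{\vartheta_j})-1|,
\]
and therefore
\begin{equation}\label{eq:sigma}
 \E\min\{1,t\sigma\}\ge\E\min\{1,t\,d(\theta_*,\vartheta_1)\}-\frac{\kappa n}{3M}.
\end{equation}
It remains to check the hypothesis of Lemma~\ref{lem:compare}. For fixed
$\theta,\theta'$ and $g=p_\theta-p_{\theta'}$ we have
\[
 p'_\theta-p'_{\theta'}=\frac{g-p'_{\theta'}\,\nu'(g)}{\nu'(p_\theta)},
 \qquad\text{so that}\qquad
 \Vert p'_\theta-p'_{\theta'}\Vert_{\nu',2}\le2\kappa^2\Vert g\Vert_{\nu',2}.
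\]
The distribution of $U$ does not depend on $\theta$. Applying \eqref{eq:equiv}
with $\nu'$ in place of $\nu$, we get
\[
 K(Q_\theta,Q_{\theta'})=n\,\E\,K(p'_\theta\nu',p'_{\theta'}\nu')
 \le4\kappa^5n\,\E\Vert g\Vert_{\nu',2}^2=4\kappa^5n\,d(\theta,\theta')^2 .
\]
Thus Lemma~\ref{lem:compare} applies with $\lambda=4\kappa^5n$ and $m=Ln$. By
\eqref{eq:equiv} and $N\le M\le8\kappa N$, the expectation on the right-hand side
of \eqref{eq:sigma} is at least $c(\kappa)\,\omega_\nu(Ln,n/\sqrt N)$. The
assertion now follows from \eqref{eq:twopoint}--\eqref{eq:sigma}.
\end{proof}

We state two consequences of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{corollary}\label{cor:minimax}
Under Assumption~\ref{ass:two} there are $c,C>0$, depending only on $\kappa$,
such that for every prior and all $N\ge n$,
\[
 c\sup_\nu\omega_\nu\Big(Ln,\frac n{\sqrt N}\Big)-\frac{Cn}N
 \ \le\ e(n,N)\ \le\
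 C\sup_\nu\omega_\nu\Big(\frac n2,\frac n{\sqrt N}\Big)+\frac{Cn}N .
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. The upper bound is trivial
for $N<512\kappa(1+\log\kappa)n$ if $C$ is large enough. Otherwise it follows from
Theorem~\ref{thm:upper} and $e^{-N/(16\kappa)}\le16\kappa/N$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Suppose that Assumption~\ref{ass:two} holds, and fix $\mu$ and $\nu$. Let
$(\eps_m)$ be non-increasing with $\inf_mm\eps_m^2>0$ and
$\sup_m\eps_m/\eps_{2m}<\infty$. Let $N=N_n$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $d(\theta_*,\theta_m)/\eps_m$ is bounded in probability and
$N/(n^2\eps_n^2)\to\infty$, then $\E\Vert\pi_Z-\wt\pi_N\Vert_\tv\to0$.
\item[(ii)] If $\liminf_m\Prob(d(\theta_*,\theta_m)>c_0\eps_m)>0$ for some $c_0>0$
and $N=O(n^2\eps_n^2)$, then $\liminf_ne(n,N)>0$.
\end{enumerate}
\end{corollary}

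\begin{proof}
In (i) we have $N/n\to\infty$, and $nN^{-1/2}d(\theta_*,\theta_{n/2})\to0$ in
probability. So Theorem~\ref{thm:upper} and \eqref{eq:equiv} give the claim. For
(ii) note that $e(n,N)$ is non-increasing in $N$. We may thus take
$N=\lceil An^2\eps_n^2\rceil$ with a constant $A$ as large as we like. Then
Theorem~\ref{thm:lower} gives $\liminf_ne(n,N)\ge c'A^{-1/2}-C'A^{-1}$ with
$c',C'>0$ independent of $A$, and this is positive for large $A$.
\end{proof}

\subsection{Simple Monte Carlo recovery without tempering}

Let $\pi_{\wh Z_N}$, with $\wh Z_N:=\wh z_N^{\,n}$, be the usual plug-in
posterior. The following construction is in the spirit of the inconsistency
example in \cite{BSW}. Here, however, the exact posterior is consistent at every
parameter, and the failure is caused by the Monte Carlo error alone.

\begin{theorem}\label{thm:plain}
Let $\nu$ be the uniform distribution on $G=\{-1,1\}^{\mathbb N}$, let
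$\Theta=\{0,1,2,\dots\}$, and put
\[
 q(x,0):=2,\qquad q(x,j):=2+x_j,\qquad
 \mu(\{0\}):=\frac12,\qquad\mu(\{j\}):=\frac{c_1}{j\log^3(j+1)}
\]
for $j\ge1$, where $c_1$ normalizes $\mu$. Let $N=N_n$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $N\ge3300\,n$, then $\E\Vert\pi_Z-\wt\pi_N\Vert_\tv\to0$.
\item[(ii)] If $N\le n^2/(40\log n)$, then given $\theta_*=0$ we have
$\pi_Z(\{0\})\to1$ and $\pi_{\wh Z_N}(\{0\})\to0$ in probability. In particular,
$\liminf_n\E\Vert\pi_Z-\pi_{\wh Z_N}\Vert_\tv\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{ass:two} holds with $\kappa=3$. By the strong law of large
numbers, $\theta_*$ is almost surely a function of $(X_i)_{i\in\mathbb N}$.
Martingale convergence then gives $\pi_Z(\{\theta_*\})\to1$ almost surely. Hence
$\sup_t\omega_\nu(m,t)\le\Prob(\theta_m\ne\theta_*)\to0$, and (i) follows from
Theorem~\ref{thm:upper}.

For (ii) condition on $\theta_*=0$. Then all coordinates of all $X_i$ and $Y_l$
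are independent uniform signs. Write $\bar Y_j:=N^{-1}\sum_{l}Y_{l,j}$. The
plug-in likelihood ratios of $j$ against $0$ are
\[
 \xi_j=\big(1+\bar Y_j/2\big)^{-n}\prod_{i=1}^n\big(1+X_{i,j}/2\big),
 \qquad j\ge1 .
\]
They are iid with values in $[0,3^n]$, and
\[
 \E\,\xi_j=\E\big(1+\bar Y_j/2\big)^{-n}\ge\E\,e^{-n\bar Y_j/2}
 =\cosh\Big(\frac n{2N}\Big)^N .
\]
The last expression is decreasing in $N$, and $\log\cosh s\ge0.4\,s^2$ for
$|s|\le1/2$. Evaluating at $N=n^2/(40\log n)$ shows that $\E\,\xi_j\ge n^4$ for
large $n$. The average of the $\xi_j$ over $10^n<j\le2\cdot10^n$ has variance at
most $(9/10)^n$, so it exceeds $n^4/2$ with probability tending to one. Each of
these $j$ has prior mass at least $c_210^{-n}n^{-3}$ for some $c_2>0$. Thus, with
probability tending to one,
\[
 \frac1{\pi_{\wh Z_N}(\{0\})}\ge2\sum_{j\ge1}\mu(\{j\})\,\xi_j\ge c_2\,n .
 \qedhere
\]
\end{proof}

\subsection{Gibbs distributions and smooth densities}

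The quantity $\omega_\nu$ can be bounded without analyzing the posterior, because
any estimator provides a bound for all priors at once.

\begin{corollary}\label{cor:gibbs}
Let $\Theta\subset\mathbb R^k$ and
$q(x,\theta)=\exp(c(\theta)-\langle\theta,H(x)\rangle)$, where
$H\colon G\to\mathbb R^k$ is bounded. Under Assumption~\ref{ass:two}, for every
prior and all $N\ge n$,
\[
 e(n,N)\le C(\kappa)\sqrt{kn/N}.
\]
Conversely, there are absolute constants $c_3,\eps_0>0$ with the following
property. For all $k\le n$ there is such a model, with $\kappa=3$, in which
$e(n,N)\le\eps\le\eps_0$ implies $N\ge c_3\,kn/\eps^2$.
\end{corollary}

\begin{proof}
Fix $\nu$. Let $(\varphi_j)$ be an $L^2(\nu)$-orthonormal basis of the span of
the centered components of $H$, and let $F(\theta):=(P_\theta(\varphi_j))_j$. The
centered version $h$ of $\log(p_\theta/p_{\theta'})$ lies in this span, and
$\Vert h\Vert_{\nu,2}\le\kappa\,d(\theta,\theta')$. Hence
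\[
 \frac{d(\theta,\theta')^2}\kappa
 \le\nu\Big((p_\theta-p_{\theta'})\log\frac{p_\theta}{p_{\theta'}}\Big)
 =\nu\big((p_\theta-p_{\theta'})h\big)
 \le\kappa\,d(\theta,\theta')\,|F(\theta)-F(\theta')| .
\]
The empirical means of the $\varphi_j$ over $m$ observations estimate
$F(\theta_*)$ with mean squared error at most $\kappa k/m$. The posterior mean
does at least as well, so $\E|F(\theta_*)-F(\theta_m)|^2\le2\kappa k/m$. With
\eqref{eq:equiv} this gives $\omega_\nu(m,t)\le t\kappa^3\sqrt{2k/m}$, and
Corollary~\ref{cor:minimax} yields the upper bound.

For the converse let $\nu$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$, and let
$q((j,s),\theta):=2+s\theta_j$. Let $\mu$ be uniform on $\Theta=\{-a,a\}^k$,
where $a^2:=k/(2Ln)$. On this set $\log q$ is an affine function of $s\theta_j$,
so the model has the required form. We have $d(\theta,\theta')^2=a^2\delta$,
where $\delta$ is the fraction of coordinates in which $\theta$ and $\theta'$
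differ. Since $p_\theta\ge1/2$, changing one coordinate changes the distribution
of $Ln$ observations by Kullback--Leibler divergence at most $2Lna^2/k=1$. By
Pinsker's inequality, every estimator gets each coordinate wrong with probability
at least $1/8$. Applied to $\theta_{Ln}$, and combined with \eqref{eq:equiv},
this gives
\[
 \omega_\nu(Ln,t)\ge\E\min\{1,ta\sqrt\delta/4\}\ge\tfrac18\min\{1,ta/4\}.
\]
By Theorem~\ref{thm:lower} there are absolute constants $c',C'$ such that
$e(n,N)\ge c'\sqrt{kn/N}$ for all $N\ge C'kn$. Since $e(n,N)$ is non-increasing
in $N$, the assertion follows.
\end{proof}

\begin{example}[Smooth densities]
Let $\nu$ be uniform on $[0,1]$ and let Assumption~\ref{ass:two} hold. Suppose
that all $p_\theta$ lie in a H\"older ball of smoothness $\alpha$. Every
estimator $\wh p$ based on $m$ observations satisfies
$\E\,d(\theta_*,\theta_m)\le2\,\E\Vert\wh p-p_{\theta_*}\Vert_{\nu,2}$, and the
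classical rate $m^{-\alpha/(2\alpha+1)}$ is attainable, see \cite{Tsy}. Hence,
for every prior on the ball, $\wt\pi_N$ recovers $\pi_Z$ as soon as
$N\gg n^{1+1/(2\alpha+1)}$. As $\alpha$ varies, this covers all exponents
strictly between one and two.
\end{example}

\section{Conclusion}

For data from the Bayesian model, the number of Monte Carlo samples needed to
recover a doubly-intractable posterior is governed by the spread of that
posterior, and the threshold is $n^2\eps_n^2$. It is attained by a single
non-adaptive sample together with a tempering of order $n/N$. Without the
tempering, the required number can be larger by a factor of order $n/\log n$.

The results have some limitations. Errors are averaged over the parameter and the
data. Some restriction on the data is natural: if $\Theta$ has two points that
fit the data equally well, then the posterior odds depend on a ratio of two
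values of $z$ to relative accuracy $1/n$. The two sides of
Corollary~\ref{cor:minimax} involve the sample sizes $n/2$ and $Ln$, so they may
differ near an abrupt transition of the posterior. They also do not resolve
errors below $n/N$. The lower bound concerns methods that access $\nu$ by
sampling only, and we have not considered the cost of sampling from $\wt\pi_N$.
Finally, Theorem~\ref{thm:stab} applies to a single observation of an interacting
system, but we have no matching lower bound in that setting.

\end{document}
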